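# A Sharp Tradeoff Between Memory and Picard Depth in Parallel Log-Concave Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Picard-based samplers work in steps. Each step spends $\nu$ rounds of parallel gradient queries, hands a state to the next step, and discards everything else. We determine how many bits this state must contain, over all algorithms of this form.

For well-conditioned targets on $\mathbb R^d$, polynomially many queries and a small fixed accuracy, the answer is
$$\frac{d\log_2 d}{4\nu+2}\pm O(d\log\log d).$$
At accuracy $d^{-1/2}$, or any smaller inverse polynomial, the denominator becomes $4\nu$. The thresholds are the same for sampling in total variation, sampling in Wasserstein distance, and estimating a single coordinate of the mean. For fixed $\nu$ and fixed accuracy, the query complexity jumps at the threshold from polynomial to about $\exp(d^{1/(2\nu+1)})$.

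## 1 Introduction

We consider the problem of sampling from a density
$$\pi_U(x)\propto e^{-U(x)},\qquad x\in\mathbb R^d,$$
where $U$ is smooth, strongly convex, and accessible through an oracle. Picard iteration parallelizes Langevin samplers for this problem by updating a whole segment of trajectory in each round. Mahajan, Zhang, Liang and Liu (2025) emphasize the memory cost of this approach and reduce it using Langevin dynamics of order $K$.

Their algorithm uses memory in two ways. During a step it holds the nodes of a trajectory and refines them for $\nu$ rounds. It then erases the nodes and keeps only the endpoint, which occupies $Kd$ words. This endpoint is all that a checkpoint needs to record, or that a new group of processors needs to receive.

A deeper step can plausibly start from a coarser checkpoint, since it has more rounds in which to regenerate the missing digits. We ask for the exact rate of exchange.

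> *If each step may use $\nu$ parallel rounds, how many bits must be carried from one step to the next?*

We answer this question to leading order. There are two contributions.

- **A lower bound for arbitrary algorithms.** Against any algorithm that carries about $\log_2(1/\sigma)$ bits per coordinate, we construct a target whose mass lies at distance about $\sigma^{2\nu+1}\sqrt d$ from the region that the algorithm queries. Running more steps does not help until their number is exponential in a power of $d$. The bound applies even when the output is one number.
- **A matching sampler.** We run Picard iteration inside a proximal sampler whose state lies on a lattice. Shifting the lattice by a gradient makes an accurate starting point for the iteration available without storing its digits.

**Table 1.** Memory carried between steps, for a fixed condition number and polynomially many queries. The last two rows hold up to $O(d\log\log d)$ bits.

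| Result | Rounds per step | Carried memory | Type |
|---|---|---|---|
| Mahajan et al. (2025), order $K$ | $O(\log(d/\varepsilon))$ | $Kd$ words | sufficient |
| Zhou and Sugiyama (2025); Dogariu (2026) | $\Theta(\log d)$ | none (one step) | tight depth |
| This paper, fixed $\varepsilon$ | $\nu$ | $\frac{d\log_2d}{4\nu+2}$ bits | tight |
| This paper, $\varepsilon\le d^{-1/(2\nu)}$ | $\nu$ | $\frac{d\log_2d}{4\nu}$ bits | tight |

### 1.1 Related work

Picard samplers were developed by Lee, Song and Vempala (2018), Shen and Lee (2019), and Anari, Chewi and Vuong (2024). Zhou and Sugiyama (2025) reach depth $O(\log d)$, and Dogariu (2026) proves that this is optimal at polynomial width. The total query complexity is subpolynomial in $d$ (OpenAI, 2026) but exceeds every polylogarithm (Zhou and Suzuki, 2026). These lower bounds do not constrain an algorithm that runs polynomially many steps.

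Zhou and Suzuki use layers of random fields joined by gates, together with the fact that tilting by a field shifts its typical value. Our construction shares these ingredients, and it hides one layer per round as in Nemirovski (1994). Our gates, however, are built from the algorithm's query distributions and exclude all of its memory states at once.

Charging for the bits retained between queries follows Woodworth and Srebro (2019). For the resulting tradeoffs in optimization, see Marsden et al. (2022) and Menart, Nikolov and Shamir (2026). Zhang, Wilson and De Sa (2022) give error bounds for particular low-precision Langevin schemes.

Our sampler builds on the proximal sampler (Lee, Shen and Tian, 2021; Chen et al., 2022) and on discrete Gaussian rounding (Micciancio and Regev, 2007; Peikert, 2010). Its analysis treats a Picard iterate as a Langevin path with inexact drift, as in Anari et al. (2024). Its high-accuracy variant uses rejection on path space (Beskos and Roberts, 2005; Chen et al., 2026).

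### 1.2 Organization

Section 2 defines the model and Section 3 describes the sampler. Section 4 states the results and outlines their proofs. Section 5 discusses their scope. Complete proofs are in the appendices.

## 2 Preliminaries

**Assumption 1 (Convexity, smoothness and centering).** Fix $\kappa>1$. The potential $U$ is $1$-strongly convex, $\nabla U$ is $\kappa$-Lipschitz, $U(0)=0$ and $\nabla U(0)=0$. We write $\mathcal U$ for this class.

**Definition 1 (Stepwise algorithm).** A $(B,\nu,Q)$-algorithm runs $N$ steps, each consisting of $\nu$ rounds of $M$ queries, where $N\nu M\le Q$. A query at $x$ returns $(U(x),\nabla U(x))$.

Each step receives a state in $\{0,1\}^B$, fixed for the first step, and draws fresh randomness. Its queries may depend on the step number, the state, this randomness, and the answers from its earlier rounds. After its last round it computes the next state from all of this information. The final step computes the output instead. All maps are arbitrary measurable functions, and real arithmetic within a step is exact.

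For $\nu=1$, $B$ is the memory retained between consecutive rounds. This case includes all sequential algorithms with $B$ bits of memory and fresh coins.

**Definition 2 (Carried memory).** Consider three tasks:

1. output a sample whose law is within $\varepsilon$ of $\pi_U$ in total variation;
2. do the same in the Wasserstein distance $W_2$;
3. estimate $\int x_1\,d\pi_U$ to within $\varepsilon$ with probability at least $2/3$.

For a given task, $B^*(\nu,Q,\varepsilon)$ is the least $B$ such that some $(B,\nu,Q)$-algorithm solves it for every $U\in\mathcal U$.

**Notation.** Fix $A\ge1$. Constants $c,C$ and those in $O(\cdot)$ depend only on $\kappa$ and $A$. In particular, they do not depend on $\nu$. Throughout, $d$ is sufficiently large in terms of $\kappa$ and $A$. We write $g=\nabla U$, and $\varphi_v$ is the density of $N(0,vI)$. Symbols $\xi,\xi_k$ denote independent standard Gaussian vectors.

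## 3 Picard sampling with a lattice state

Fix $\sigma\le1/\log d$ and set $\eta=\sigma^2$, $h=\sigma/\log d$ and $\mathbb L=h\mathbb Z^d$. For a shift $w\in\mathbb R^d$, define a channel $\mathsf C_w(x,\cdot)$ as follows. Draw $x'=x+\sqrt{2\eta}\,\xi$, and then choose $y\in\mathbb L+w$ with probability proportional to $\varphi_\eta(y-x')$. The result behaves like an observation of $x$ with Gaussian noise of variance $3\eta$.

The state consists of three observations, with stationary joint law
$$\Pi(dx,y,y',z)=\pi_U(dx)\,\mathsf C_0(x,y)\,\mathsf C_0(x,y')\,\mathsf C_{3\eta g(y)}(x,z).\tag{1}$$
Write $z=p+3\eta g(y)$ with $p\in\mathbb L$. We store only $(y,y',p)$.

Put $m=(y+y'+p)/3$ and $x=m+\sigma u$. Up to a negligible error, the conditional law of $u$ given the state is
$$\rho(u)\propto e^{-|u|^2/2-\phi(u)},\qquad \nabla\phi(u)=\sigma\big(g(m+\sigma u)-g(y)\big).\tag{2}$$
The shift in (1) produces the term $-g(y)$. It reduces $|\nabla\phi(0)|$ from order $\sigma\sqrt d$ to order $\sigma^2\sqrt d$, while $m$ remains known before any query is made.

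To sample from $\rho$, fix a small $\Delta>0$ and draw $u_0\sim N(0,I)$. The Picard paths $u^0,u^1,\dots$ start at $u_0$, share their noise, and satisfy
$$u^j_{k+1}=(1-\Delta)u^j_k-\Delta b^j_k+\sqrt{2\Delta}\,\xi_k,\qquad b^0_k=0,\quad b_k^{j}=\nabla\phi(u_k^{j-1}).\tag{3}$$
Round $j$ supplies all of $b^j$, and hence $u^j$. The *plain decoder* returns the endpoint of $u^\nu$. The *corrected decoder* uses round $\nu$ to accept or reject independent copies of $u^{\nu-1}$. Lemma 6 specifies both.

Call a state *admissible* if $|y|\le R\sqrt d$ and $|y'-y|,|p-y|\le R\sigma\sqrt d$, where $R=R(\kappa)$ is a large constant.

**Algorithm 1.**

1. In the first step, draw $x\sim N(0,I/\kappa)$ and $y,y'\sim\mathsf C_0(x,\cdot)$. Query $g(y)$, draw $z\sim\mathsf C_{3\eta g(y)}(x,\cdot)$, and store $(y,y',z-3\eta g(y))$.
2. In each later step, read $(y,y',p)$ and run a decoder for (2). Add queries at $y$ and $y'$ to its first round. Let $x=m+\sigma u$ be the result.
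3. To finish that step, draw $y''\sim\mathsf C_0(x,\cdot)$ and $z'\sim\mathsf C_{3\eta g(y')}(x,\cdot)$. Store $(y',y'',z'-3\eta g(y'))$.
4. In the last step, output the projection of $x$ onto the ball of radius $R\sqrt d$. If a state is ever inadmissible, output $0$ instead.

## 4 Main results

Define
$$b(\varepsilon)=\min\left\{\frac{\log_2(d/\varepsilon)}{4\nu+2},\ \frac{\log_2(d/\log Q)}{4\nu}\right\}.$$

**Theorem 1.** *There are $\varepsilon_0=\varepsilon_0(\kappa)>0$ and an absolute constant $C_0\ge1$ with the following property. Let $1\le\nu\le\log d$, $d^{-A}\le\varepsilon\le\varepsilon_0$ and $(d/\varepsilon)^{C_0}\le Q\le e^d$. For each of the three tasks,*
$$b(\varepsilon)-C\log\log d\ \le\ \frac{B^*(\nu,Q,\varepsilon)}d\ \le\ b(\varepsilon^2)+C\log\log d.$$
*The upper bound uses only gradients.*

Evaluating the two sides gives the following thresholds.

**Corollary 2.** *In the setting of Theorem 1:*

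1. *If $\varepsilon$ is fixed and $Q$ is polynomial in $d$, then $B^*=\frac{d\log_2d}{4\nu+2}\pm O(d\log\log d)$.*
2. *If $\varepsilon\le d^{-1/(2\nu)}$ and $Q$ is polynomial in $d$, then $B^*=\frac{d\log_2d}{4\nu}\pm O(d\log\log d)$.*
3. *Fix $\nu$, $\varepsilon$ and $0<\beta<\frac1{4\nu+2}$. With $B=\lfloor\beta d\log_2d\rfloor$ bits, the least sufficient number of queries is $\exp(d^{\,1-4\nu\beta+o(1)})$.*

**Remark 1.** The leading terms in parts 1 and 2 dominate whenever $\nu=o(\log d/\log\log d)$. In part 3, the exponent $1-4\nu\beta$ tends to $1/(2\nu+1)$ as $\beta$ approaches the threshold. The transition to polynomial cost is therefore discontinuous.

The lower bound comes from a statement about where an algorithm can query. Let $V_0(x)=(1+\kappa)|x|^2/4$. Call $V\in\mathcal U$ *interior* if $\nabla V-\nabla V_0$ is $(\kappa-1)/4$-Lipschitz.

**Theorem 3.** *Let $1\le\nu\le\log d$ and $d\le Q\le e^d$. Put*
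$$\sigma=\frac{2^{-B/d}}{\log d},\qquad r=\Big(\frac{\sigma^2}{\log^3d}\Big)^{\nu}\sigma\sqrt d,$$
*and assume $r\ge\sigma(\log d)\sqrt{\log Q}$. For every $(B,\nu,Q)$-algorithm there are an interior potential $V$ and a closed set $\mathcal K\ni0$ such that:*

1. *when run on $V$, the algorithm makes all its queries in $\mathcal K$ with probability at least $1-Q^{-2}$;*
2. *$\pi_V\{x:\operatorname{dist}(x,\mathcal K)\ge r\}\ge1-1/d$.*

**Remark 2.** The lower bound in Theorem 1 also holds for estimating $\log\int e^{-U}$ to within $\varepsilon$; see Appendix C. Taking $\nu=1$, a sequential algorithm with polynomially many queries needs $(\frac16-o(1))\,d\log_2d$ bits to approximate a normalizing constant within a small fixed relative error.

**Proof overview.** Once the answers in the earlier rounds are determined by a given potential, the queries in the next round have at most $Q2^B$ possible laws. We split each law into a part concentrated near a few subspaces and a diffuse remainder. There are too few concentrated parts to cover the target.

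We then choose a random function oscillating at scale $\sigma$ that is small on every diffuse remainder. Tilting the target by this function moves it away from all the query laws. The tilt must vanish where earlier rounds query, which limits its slope to about the current separation. It then moves the target by about $\sigma^2$ times that slope. Thus each round shrinks the separation by about $\sigma^2$.

For the upper bound, each Picard round also contracts by $O(\sigma^2)$. The plain decoder incurs divergence about $\sigma^{4\nu+4}d$ per step, and the chain mixes in about $\sigma^{-2}$ steps. The total, $\sigma^{4\nu+2}d$, matches $r^2$ in Theorem 3.

## 5 Discussion

Picard iteration uses its $\nu$ rounds optimally for the purpose of reducing carried memory. On the class $\mathcal U$, no other dynamics or discretization improves the leading constants in Corollary 2.

The model does not charge for workspace within a step, and Algorithm 1 uses a polynomial amount of it. The lower bound relies on randomness being fresh, so a seed reused across steps counts as memory. The hard potentials need not satisfy the higher-order smoothness assumption of Mahajan et al. (2025), and we do not know whether that assumption changes the thresholds. Finally, for polynomially small $\varepsilon>d^{-1/(2\nu)}$, our bounds leave a gap of at most $\log_2(1/\varepsilon)/(4\nu+2)+O(\log\log d)$ bits per coordinate.

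## Appendix roadmap

Appendix A lists the standard facts that we use. Appendix B proves Theorem 3, and Appendix C deduces the lower bound in Theorem 1. Appendix D analyzes the outer chain and the decoders. Appendix E proves the upper bound.

## A Standard facts

**(F1) Density bounds.** For $U\in\mathcal U$ we have $|x|^2/2\le U\le\kappa|x|^2/2$. Hence, as measures,
$$\kappa^{-d/2}N(0,I/\kappa)\le\pi_U\le\kappa^{d/2}N(0,I).$$
A ball of radius $s$ in $\mathbb R^n$ has volume at most $(2\pi es^2/n)^{n/2}$. For a subspace $E$ of codimension $n$, it follows that
$$\pi_U\{\operatorname{dist}(\cdot,E)\le s\}\le\kappa^{d/2}(es^2/n)^{n/2}.$$

**(F2) Entropy contraction.** Suppose $\pi$ satisfies the log-Sobolev inequality with constant $a$, normalized so that $a$-strong log-concavity implies it. Then $W_2^2(\mu,\pi)\le2\,\mathrm{KL}(\mu\|\pi)/a$ (Talagrand's inequality), and
$$\mathrm{KL}(\mu*\varphi_v\,\|\,\pi*\varphi_v)\le\frac{\mathrm{KL}(\mu\|\pi)}{1+av}.$$
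The second bound is the forward step in the proof of Theorem 3 of Chen et al. (2022).

**(F3) Unadjusted Langevin.** Suppose the potential of $\rho$ is $1$-strongly convex and $2$-smooth. With step size $\Delta\le1/16$, the unadjusted Langevin algorithm (ULA) satisfies
$$\mathrm{KL}(\rho_k\|\rho)\le e^{-k\Delta}\mathrm{KL}(\rho_0\|\rho)+32\Delta d$$
(Vempala and Wibisono, 2019, Theorem 1).

**(F4) Cutoffs.** Let $\mathcal K$ be a nonempty closed set and $r>0$. There is a $C^1$ function $\chi:\mathbb R^d\to[0,1]$ that vanishes near $\mathcal K$, equals $1$ where $\operatorname{dist}(\cdot,\mathcal K)\ge r/2$, and satisfies
$$|\nabla\chi|\le C/r,\qquad\operatorname{Lip}(\nabla\chi)\le C/r^2.$$
Indeed, by Lasry and Lions (1986), any bounded $1$-Lipschitz function is uniformly within $s$ of a $1$-Lipschitz function with $(1/s)$-Lipschitz gradient. Apply this to $\min\{\operatorname{dist}(\cdot,\mathcal K),r\}$ with $s=r/10$. Then compose with a smooth step that rises on $[r/5,2r/5]$.

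## B Proof of Theorem 3

### B.1 Escaping one round

**Lemma 4.** *Let $d\le Q\le e^d$, $\sigma\le1/\log d$ and $r\le\sigma\sqrt d$. Assume that $r'=\sigma^2r/\log^3d$ satisfies $r'\ge\sigma(\log d)\sqrt{\log Q}$. Let $V$ be interior, and let $\mathcal K\ni0$ be closed with $\pi_V\{\operatorname{dist}(\cdot,\mathcal K)\ge r\}\ge1/2$. Let $\mathcal M$ be a family of at most $Q(\sigma\log d)^{-d}$ probability measures on $\mathbb R^d$.*

*Then there are a function $f$ and a closed set $\mathcal K'\ni0$ such that:*

1. *$f$ vanishes near $\mathcal K$, and $\operatorname{Lip}(\nabla f)\le C/\log^2d$;*
2. *$\mu(\mathcal K')\ge1-Q^{-4}$ for every $\mu\in\mathcal M$;*
3. *$\pi_{V-f}\{\operatorname{dist}(\cdot,\mathcal K')\ge r'\}\ge1-1/d$.*

*Proof.* Put $\ell=\sigma\sqrt d$, $a=r'/\sigma$, $\delta=Q^{-4}$ and $k=\lceil d/\log d\rceil$. The hypotheses imply $\sigma\ge d^{-1/4}$ and $a^2\ge\log^2d\,\log Q\ge\log^3d$.

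**Step 1: remove the concentrated parts.** A *tube* is the closed $\ell\sqrt{\log d}$-neighborhood of a $k$-dimensional linear subspace. For each $\mu\in\mathcal M$, repeatedly remove a tube whose remaining $\mu$-mass is at least $\delta/2$. This stops after at most $2/\delta$ removals. The remaining measure $\mu'$ gives every tube mass less than $\delta/2$.

Let $\mathcal H$ be the union of all removed tubes and one additional tube, so that $0\in\mathcal H$. It consists of at most $e^{6d}(\sigma\log d)^{-d}$ tubes. By (F1), the $\ell$-neighborhood of one tube has $\pi_U$-mass at most
$$(C\sqrt{\log d})^d\,\sigma^{d-k}\le(C\sigma\sqrt{\log d})^d,$$
where we used $\sigma^{-k}\le e^d$. Therefore
$$\pi_U\{\operatorname{dist}(\cdot,\mathcal H)\le\ell\}\le(C/\sqrt{\log d})^d\le e^{-d}\qquad\text{for all }U\in\mathcal U.\tag{4}$$

**Step 2: a function that is small on every remainder.** Take independent $\theta_i\sim N(0,I/d)$ and independent uniform phases $\omega_i\in[0,2\pi]$. Define the ridge sum
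$$G(x)=\frac{\sigma}{\sqrt d}\sum_{i=1}^d\cos\big(\langle\theta_i,x\rangle/\sigma+\omega_i\big).$$
Call a tuple $(x^1,\dots,x^k)$ *spread* if each point is at distance greater than $\ell\sqrt{\log d}$ from the span of its predecessors.

Fix a spread tuple, condition on the phases, and reveal the $kd$ numbers $\langle\theta_i,x^l\rangle/\sigma$ in lexicographic order. Each is conditionally Gaussian with variance at least $\log d$. The corresponding cosine thus has conditional mean at most $d^{-1/2}$. If $G(x^l)>r'$ for all $l$, the cosines sum to more than $ka\sqrt d$. Since $a\ge2$, the Azuma–Hoeffding inequality gives
$$\mathbb P\{G(x^l)>r'\text{ for all }l\}\le e^{-ka^2/8}.\tag{5}$$

Suppose that $\mu'\{G>r'\}\ge\delta$. Choose points in $\{G>r'\}$ one at a time, each time avoiding a tube around the span of the previous points. At least $\delta/2$ of $\mu'$-mass is available at each choice. Hence the spread tuples inside $\{G>r'\}$ have $(\mu')^{\otimes k}$-measure at least $(\delta/2)^k$.

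By (5), Fubini's theorem and Markov's inequality,
$$\mathbb P\big\{\mu'\{G>r'\}\ge\delta\big\}\le(2/\delta)^ke^{-ka^2/8}\le e^{-ka^2/16}\le e^{-d\log^2d/16}.$$
As $|\mathcal M|\le e^{d+d\log d}$, with probability $1-o(1)$ we have
$$\mu'\{G>r'\}<\delta\qquad\text{for all }\mu\in\mathcal M.\tag{6}$$

**Step 3: fix a realization.** Let $\Theta$ be the matrix with rows $\theta_i^\top$. The usual Gaussian matrix bounds give $\mathbb E\|\Theta\|^4\le C$ and $\mathbb P\{\|\Theta\|>3\}=o(1)$. We always have $|\nabla G|\le\|\Theta\|$. When $\|\Theta\|\le3$,
$$|\nabla G|\le3,\qquad\|\nabla^2G\|_{\rm op}\le9/\ell,\qquad\|\nabla^2G\|_F\le9/\sigma.\tag{7}$$

For every $x$, averaging over the phases gives $\mathbb E|\nabla G(x)|^2=1/2$ and $\mathbb EG(x)^2=\sigma^2/2$. Put $\Omega=\{\operatorname{dist}(\cdot,\mathcal K)\ge r\}$. The variable $\int_\Omega|\nabla G|^2d\pi_V$ has mean at least $1/4$ and bounded second moment. By the Paley–Zygmund and Markov inequalities, with probability bounded away from zero,
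$$\int_\Omega|\nabla G|^2\,d\pi_V\ge\frac18,\qquad\int|G|\,d\pi_V\le C\sigma.\tag{8}$$
Fix $G$ satisfying (6), (7) and (8).

**Step 4: tilt the target.** Let $\chi$ be the cutoff (F4) for $(\mathcal K,r)$, and let $\lambda=1/\log^2d$. Set
$$f=\lambda r^2\chi\tanh(G/r),\qquad\mathcal K'=\mathcal H\cup\{G\le r'\}.$$
Claim 1 follows from (7) and $r\le\ell$. In particular, $V-f\in\mathcal U$. Claim 2 follows from (6).

For claim 3 we bound $Z=\int e^fd\pi_V$ from below. Put $t=10^{-4}\lambda\sigma^2r=10^{-4}r'\log d$ and $S(x)=x+t\nabla G(x)$. Since $t\|\nabla^2G\|_{\rm op}\le1/2$, the map $S$ is a diffeomorphism, and
$$G(S(x))\ge G(x)+\tfrac t2|\nabla G(x)|^2.$$
Also $|S(x)-x|\le3t\le r/2$, so $\chi\circ S=1$ on $\Omega$. The function $\tanh$ is increasing and $1$-Lipschitz, and $\tanh s\ge s/2$ on $[0,1]$. Consequently,
$$f\circ S\ge\lambda r\big(\tfrac t4\mathbf 1_\Omega|\nabla G|^2-|G|\big).$$

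Change variables by $S$ in $Z$ and apply Jensen's inequality. Using the smoothness of $V$ and $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, we obtain
$$\log Z\ge\mathbb E_{\pi_V}\Big[f\circ S+t\big(\operatorname{tr}\nabla^2 G-\langle\nabla V,\nabla G\rangle\big)-\tfrac{\kappa t^2}2|\nabla G|^2-t^2\|\nabla^2G\|_F^2\Big].$$
The term in round brackets has mean zero by integration by parts. By (7) and (8),
$$\log Z\ge\lambda r\Big(\frac t{32}-C\sigma\Big)-\frac{82\,t^2}{\sigma^2}\ge\frac{\lambda rt}{50}.$$
The last step uses $t^2/\sigma^2=10^{-4}\lambda rt$ and $t/\sigma\to\infty$.

On $\{G\le4r'\}$ we have $f\le4\lambda rr'\le\lambda rt/100$. Since $\lambda rt\ge a^2\ge\log^3d$,
$$\pi_{V-f}\{G\le4r'\}\le e^{-\lambda rt/100}\le\frac1{2d}.$$
By (7), a point with $G>4r'$ is at distance at least $r'$ from $\{G\le r'\}$. Together with (4) and $r'\le\ell$, this proves claim 3. ∎

### B.2 Induction over rounds

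Put $r_j=(\sigma^2/\log^3d)^j\sigma\sqrt d$. Start from $V_0$ and $\mathcal K_0=\{0\}$. By (F1), $\pi_{V_0}\{|x|\ge r_0\}\ge1/2$.

Suppose $V_j$ and $\mathcal K_j$ have been constructed, with $j<\nu$. For every step number and every incoming state, run that step on $V_j$. Let $\mathcal M$ consist of the laws of all its individual queries in rounds $1,\dots,j+1$. Then $|\mathcal M|\le Q2^B=Q(\sigma\log d)^{-d}$.

Since $r_{j+1}\ge r_\nu=r$, Lemma 4 applies with radius $r_j$. Define $V_{j+1}=V_j-f$ and $\mathcal K_{j+1}=\mathcal K'$. The Lipschitz constants of the added gradients sum to at most $C\nu/\log^2d=o(1)$, so every $V_j$ is interior.

Let $q_j$ be the largest probability, over step numbers and incoming states, that a step run on $V_j$ queries outside $\mathcal K_j$ in its first $j$ rounds. Thus $q_0=0$.

Couple the runs on $V_j$ and $V_{j+1}$ by using the same randomness. The two potentials agree near $\mathcal K_j$. So, except with probability $q_j$, the runs receive the same answers through round $j$ and make the same queries through round $j+1$. Claim 2 of the lemma then gives
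$$q_{j+1}\le q_j+\nu MQ^{-4}.$$

Each step's randomness is independent of its incoming state. The whole algorithm, run on $V_\nu$, therefore leaves $\mathcal K_\nu$ with probability at most $Nq_\nu\le N\nu^2MQ^{-4}\le Q^{-2}$. Take $V=V_\nu$ and $\mathcal K=\mathcal K_\nu$. The second assertion of the theorem is claim 3 of the lemma. ∎

## C The lower bound in Theorem 1

Suppose $B/d\le b(\varepsilon)-5\log_2\log d$. Then $\sigma\ge2^{-b(\varepsilon)}\log^4d$ in Theorem 3. The definition of $b$ gives
$$r/\sigma\ge(\log^5d)\sqrt{\log Q},\qquad r^2\ge\varepsilon\log^{10}d.$$
Take $V$ and $\mathcal K$ from that theorem, and let $\chi$ be the cutoff for $(\mathcal K,r)$. Put
$$\psi(x)=\tanh(x_1-\mathbb E_{\pi_V}x_1),\qquad\gamma=c_1\min\{r^2,1\},\qquad U=V-\gamma\chi\psi.$$
For small $c_1=c_1(\kappa)$ we have $U\in\mathcal U$. Since $U=V$ near $\mathcal K$, the algorithm's output laws on $U$ and $V$ differ by at most $Q^{-2}$ in total variation.

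We now show that the two targets are far apart. Uniformly in $x$,
$$\frac{d\pi_U}{d\pi_V}=1+\gamma\big(\chi\psi-\mathbb E_{\pi_V}\chi\psi\big)+O(\gamma^2).$$
Both $F=x_1$ and $F=\psi$ have variance at most $1$ under $\pi_V$, and $\pi_V\{\chi\ne1\}\le1/d$. Hence
$$\mathbb E_{\pi_U}F-\mathbb E_{\pi_V}F=\gamma\big(\operatorname{Cov}_{\pi_V}(F,\psi)+O(\gamma+d^{-1/2})\big).$$

The marginal of $x_1$ is log-concave, and its variance is at least $1/\kappa$ by the Cramér–Rao inequality. Its density is therefore at most $\sqrt\kappa$. This gives $\operatorname{Cov}(x_1,\psi)\ge c$. By Cauchy–Schwarz, $\operatorname{Var}\psi\ge c^2$. Choosing $c_1$ and then $\varepsilon_0$ small in terms of $\kappa$, we get
$$\mathbb E_{\pi_U}F-\mathbb E_{\pi_V}F>6\varepsilon\qquad\text{for }F\in\{x_1,\psi\}.$$

The function $\psi$ is $1$-Lipschitz and bounded by $1$. A sampler with error $\varepsilon$ on both targets, in either metric, would make the difference for $F=\psi$ at most $4\varepsilon+2Q^{-2}\le6\varepsilon$. This is a contradiction.

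For the third task, the intervals of acceptable answers on $U$ and $V$ are disjoint. They cannot both be hit with probability $2/3$.

For Remark 2, take $U=V-\gamma\chi$ instead. By Jensen's inequality, this increases the log normalizing constant by at least $\gamma/2$, and the same argument applies. ∎

## D Analysis of Algorithm 1

### D.1 The ideal chain

Put $\zeta=e^{-\log^2d}$. Poisson summation in each coordinate gives, for $v\ge\eta$ and all $x,w$,
$$h^d\sum_{y\in\mathbb L+w}\varphi_v(y-x)=1+O(\zeta).$$
Consequently, for $y\in\mathbb L+w$,
$$\mathsf C_w(x,y)=(1+O(\zeta))\,h^d\varphi_{3\eta}(y-x).\tag{9}$$
Since $(y+y'+z)/3=m+\eta g(y)$, the conditional law of $u$ under $\Pi$ is within $O(\zeta)$ of (2) in total variation.

The *ideal chain* starts as in Algorithm 1. From $(x_n,y_n)$ it draws $y_{n+1}$ and $z_n$ through the channels in (1). It then draws $x_{n+1}$ from the exact conditional law $\Pi(\cdot\mid y_n,y_{n+1},z_n)$.

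**Lemma 5.** *The ideal chain satisfies*
$$\mathrm{KL}(\operatorname{Law}x_n\,\|\,\pi_U)\le(1-\eta/5)^{\lfloor n/2\rfloor}\,\tfrac d2\log\kappa.$$
*For $R$ large enough, each of its states is admissible with probability at least $1-e^{-d}$.*

*Proof.* Under $\Pi$, the pairs $(x,y)$ and $(x,y')$ have the same law $\Pi_0$. Let $H_n$ be the relative entropy of $(x_n,y_n)$ with respect to $\Pi_0$. Let $J_n$ be that of $y_n$ with respect to the corresponding marginal. By (F1), $H_0\le\frac d2\log\kappa$.

By (9) and the Holley–Stroock perturbation principle, $\Pi_0(\cdot\mid y)$ has log-Sobolev constant at least $1/(4\eta)$. Given $y$, the pair $(y',z)$ is generated from two independent Gaussian observations of $x$ with variance $2\eta$. Their average is a sufficient statistic and has variance $\eta$. By (F2), this channel contracts conditional relative entropy by a factor $4/5$. The chain rule and data processing give
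$$H_{n+1}\le J_n+\tfrac45(H_n-J_n)\le H_n.$$

Applying (F2) to $\pi_U$ gives $J_n\le H_{n-1}/(1+2\eta)\le(1-\eta)H_{n-1}$. Thus $H_{n+1}\le(1-\eta/5)H_{n-1}$, which proves the first claim.

By (F1) and the invariance of $\Pi_0$, the law of $(x_n,y_n,y_{n+1},z_n)$ is always at most $\kappa^{d/2}\Pi$. By (9) and Poisson summation with $v=6\eta$, each channel satisfies $\mathbb E e^{|y-x|^2/(12\eta)}\le2\cdot2^{d/2}$. Hence, except with probability $e^{-d}$, we have $|x_n|\le C\sqrt d$ and all three observations lie within $C\sigma\sqrt d$ of $x_n$. Finally, $|p-z|\le3\eta\kappa|y|$, which gives admissibility. ∎

### D.2 The decoders

For an admissible state, the function $\phi$ in (2) is convex and satisfies
$$\operatorname{Lip}(\nabla\phi)\le\alpha,\qquad|\nabla\phi(0)|\le\alpha\sqrt d,\qquad\text{where }\alpha=C\sigma^2\le\tfrac13.\tag{10}$$
Write $\mathrm R_2(\mu\|\mu')=\log\int(d\mu/d\mu')^2\,d\mu'$.

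**Lemma 6.** *Assume (10). Let $e^{-\sqrt d}\le\delta\le1/10$. Put $\tau=\log(d/\delta^2)$, $\Delta=\delta^2/(32d)$ and $L=\lceil\tau/\Delta\rceil$, and use paths of $L$ steps in (3).*

1. *The plain decoder uses $\nu$ rounds of $L$ queries. Its output law is within $\delta$ in total variation of a law $\tilde\rho$ such that, for some $\rho'$,*
$$\mathrm R_2(\tilde\rho\|\rho')\le C\tau\alpha^{2\nu+2}d,\qquad\mathrm{TV}(\rho',\rho)\le\delta.$$
2. *The corrected decoder uses $\nu$ rounds of at most $CL\delta^{-2}\exp(C\tau\alpha^{2\nu}d)$ queries. Its output law is within $4\delta$ of $\rho$ in total variation.*

*Proof.* Let $P$ be the law of the ULA path for $\rho$ started from $N(0,I)$, and let $\rho'$ be the law of its endpoint. The log-Sobolev inequality and (10) give $\mathrm{KL}(N(0,I)\|\rho)\le d$. By (F3) and Pinsker's inequality, $\mathrm{TV}(\rho',\rho)\le\delta$.

Write $\|u\|_k=\max_{i\le k}|u_i|$ and $\Gamma_k=\|u^0\|_k+\sqrt d$. Recursion (3) gives $\|u^j-u^{j-1}\|_k\le\|b^j-b^{j-1}\|_k$. Induction using (10) then yields
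$$\|u^j-u^{j-1}\|_k\le\|b^j-b^{j-1}\|_k\le\alpha^j\Gamma_k.\tag{11}$$
Each $u_k^0$ is centered Gaussian with covariance at most $2I$. So $\|u^0\|_L\le4\sqrt d$ except with probability $(L+1)e^{-d}\le\delta$.

The drift $b_k^j$ depends only on $u_0,\xi_0,\dots,\xi_{k-1}$, so the noise can be recovered successively from the path $u^j$. This path satisfies the ULA recursion with noise $\xi_k+v_k$, where
$$v_k=\sqrt{\Delta/2}\,(b_k^{j+1}-b_k^j).$$
If $P_j$ is the law of $u^j$, multiplying the Gaussian transition densities gives
$$\mathcal W_j:=\frac{dP}{dP_j}=\exp\Big(-\sum_{k<L}\langle v_k,\xi_k\rangle-\frac12\sum_{k<L}|v_k|^2\Big).\tag{12}$$

*Part 1.* Take $j=\nu$. For the analysis, switch to the exact ULA drift from the first index at which $|u_k^0|>4\sqrt d$. This defines a law $\tilde P$ within $\delta$ of $P_\nu$. Formula (12) holds for $\tilde P$ with $v_k=0$ from the switch onward.

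By (11), $\sum|v_k|^2\le s^2:=C\tau\alpha^{2\nu+2}d$ surely. Therefore
$$e^{\mathrm R_2(\tilde P\|P)}=\mathbb E\,e^{\sum\langle v_k,\xi_k\rangle+\frac12\sum|v_k|^2}\le e^{s^2}\,\mathbb E\,e^{\sum\langle v_k,\xi_k\rangle-\frac12\sum|v_k|^2}=e^{s^2}.$$
Let $\tilde\rho$ be the endpoint law under $\tilde P$, and apply data processing.

*Part 2.* Take $j=\nu-1$. The weight $\mathcal W_j$ is known after $\nu$ rounds. We bound it under $P$, where the vectors $\xi_k'=\xi_k+v_k$ are independent standard Gaussians.

Under $P$, the path $u^j$ is a ULA path. Compare it with the recursion that has the same noise $\xi'$ and $\phi=0$. By (10), except with probability $\delta$,
$$\|u^j\|_L\le4\sqrt d+\alpha(\|u^j\|_L+\sqrt d),$$
and so $\|u^j\|_L\le7\sqrt d$. Summing (11) gives $\|u^j-u^0\|_L\le\Gamma_L/2$, and hence $\Gamma_L\le16\sqrt d$. On this event, $\sum|v_k|^2\le s^2:=C\tau\alpha^{2\nu}d$.

Now
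$$\mathcal W_j=e^{\sum|v_k|^2}\cdot e^{-\sum\langle v_k,\xi'_k\rangle-\frac12\sum|v_k|^2},$$
and the second factor has mean one under $P$. With $D=e^{s^2}/\delta$, Markov's inequality gives $P\{\mathcal W_j>D\}\le2\delta$.

Accept a proposed path with probability $\min\{1,\mathcal W_j/D\}$. An accepted path has law proportional to $\min\{1,D/\mathcal W_j\}\,P$, which is within $2\delta$ of $P$. The acceptance probability is at least $1/(2D)$.

The corrected decoder runs $\lceil2D\log(1/\delta)\rceil$ independent copies in parallel. It returns the endpoint of the first accepted copy, or $0$ if there is none. The latter event has probability at most $\delta$. Adding the ULA error gives $4\delta$. ∎

## E The upper bound in Theorem 1

**Parameters.** Use the plain decoder with
$$\sigma=(\varepsilon^2/d)^{1/(4\nu+2)}/\log d,$$
or the corrected decoder with
$$\sigma=(\log Q/d)^{1/(4\nu)}/\log d,$$
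whichever value is larger. Then $\log_2(1/\sigma)=b(\varepsilon^2)+\log_2\log d$.

Put $\delta_1=(\varepsilon/d)^8$. By Lemma 5, $N=\lceil C\sigma^{-2}\log d\rceil$ transitions bring the ideal chain within $\delta_1$ of $\pi_U$ in total variation. Apply Lemma 6 with $\delta=\delta_1/N$, so that $\tau=O(\log d)$.

**Memory and queries.** For $s\ge h$, a ball of radius $s\sqrt d$ contains at most $(Cs/h)^d$ lattice points. An admissible state can therefore be stored in
$$d\log_2(C/h)+2d\log_2(C\sigma/h)=d\,b(\varepsilon^2)+O(d\log\log d)$$
bits. The quantities $N$, $L$ and $1/\delta$ are bounded by absolute powers of $d/\varepsilon$. For the corrected decoder, $C\tau\alpha^{2\nu}d\le\frac12\log Q$. Even with the repetitions used below, the number of queries is at most $(d/\varepsilon)^{C_0/2}\sqrt Q\le Q$ for a large absolute $C_0$.

**Accuracy.** Let $\hat\pi$ be the output law before projection. For the plain decoder, let $\tilde\pi$ and $\pi'$ be the output laws obtained by using $\tilde\rho$ and $\rho'$, respectively, in every step. Stepwise coupling, Lemma 5 and (9) give
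$$\mathrm{TV}(\hat\pi,\tilde\pi)+\mathrm{TV}(\pi',\pi_U)\le\delta_1+CN(\delta+\zeta+e^{-d})\le C\delta_1.$$
Uniform conditional bounds on $\mathrm R_2$ add along a trajectory. Thus
$$\mathrm R_2(\tilde\pi\|\pi')\le CN\tau\alpha^{2\nu+2}d\le C(\log^2d)\,\alpha^{2\nu+1}d\le\frac{C\varepsilon^2}{\log^4d}.$$
For the corrected decoder, the same conclusions hold with $\tilde\pi=\pi'=\hat\pi$.

Put $w=d\tilde\pi/d\pi'$, and let $\pi''$ be the normalization of the measure $w\cdot\min\{\pi',\pi_U\}$. By Cauchy–Schwarz, its normalizing constant is at least $1-C\sqrt{\delta_1}$. It follows that
$$\mathrm{TV}(\hat\pi,\pi'')\le C\sqrt{\delta_1},$$
$$\mathrm{KL}(\pi''\|\pi_U)\le\mathrm R_2(\pi''\|\pi_U)\le\mathrm R_2(\tilde\pi\|\pi')+C\sqrt{\delta_1}=o(\varepsilon^2).$$
By the Pinsker and Talagrand inequalities, $\pi''$ is within $o(\varepsilon)$ of $\pi_U$ in both metrics.

Projection onto the ball of radius $R\sqrt d$ does not increase either distance. By (F1), it moves $\pi_U$ by at most $e^{-d}$ in both. The projections of $\hat\pi$ and $\pi''$ are within $C\sqrt d\,\delta_1^{1/4}=o(\varepsilon)$ in $W_2$. So the output of Algorithm 1 has error $o(\varepsilon)$ in total variation and in $W_2$.

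**The mean.** The first coordinate of the output has bias $o(\varepsilon)$ and variance $O(1)$. Average it over $\lceil C/\varepsilon^2\rceil$ consecutive independent runs, rounding each value to a multiple of $\varepsilon/10$. The running sum takes $O(\log d)$ additional bits. Chebyshev's inequality gives accuracy $\varepsilon$ with probability at least $2/3$. ∎
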